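# Recovering Individual Histories from a Single Cross-Section

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can one cross-sectional study reveal what each of its units did *before* it was measured? Existing guarantees for trajectory inference observe the population at several times or assume autonomous dynamics. We show that the context conditioning of the CADENCE model can take the place of time. Suppose latent states start from a common law with Gaussian tails and follow $\dot z=u(z,t)+\beta(c)$ in dimension $q\ge2$. The backbone $u$ is any smooth time-dependent field that is analytic and rapidly decaying in $z$. If the shifts $\beta(c)$ fill an open set, however small, then the context-conditional laws at **one** time determine the backbone at all earlier times, the baseline law, the shifts and an unknown nonlinear decoder. The only ambiguity is a Galilean transformation, which a control context reduces to an orthogonal matrix. No smallness, genericity, gradient structure or parametric restriction is needed. Identifiability can fail whenever the shifts lie in a hyperplane, so $q+1$ experts is the sharp threshold.

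## 1 Introduction

Many experiments measure each unit once, at the end. Cells receive different mixtures of compounds, evolve for a fixed period, and are destroyed by the assay. The result is a large family of population distributions, all recorded at the same time. The quantity of interest, however, is often the path that an individual cell took.

Lagemann, Lagemann, Brunton and Mukherjee [1] introduced CADENCE to infer such paths from sparse snapshots. A soft mixture-of-experts (SMoE) router turns a static context into a gain and a shift, which modulate a shared latent vector field (FiLM conditioning [2]). Their identifiability theorem treats each group of contexts separately. It requires enrollment times spanning an interval and a finite-dimensional family of fields. It also *assumes* that parameters map injectively to marginals, a condition called flow observability. A single enrollment time is listed among the ways this condition fails.

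We ask what the groups reveal *jointly* in that case. Can variation in context replace variation in time altogether?

**The central idea.** A FiLM shift acts as a tomographic projection angle. Units with shift $b$ cross space-time along curves of slope roughly $b$, and their final density records an integral of the backbone along those curves. Varying $b$ turns one cross-section into a nonlinear scan of the past. Our contributions are:

1. **Identifiability from one time.** This scan determines a nonparametric, time-dependent backbone, including its rotational part (Theorem 1).
2. **Unknown decoder and router.** Both are recovered as well. In [1] the residual symmetry is the infinite-dimensional group of Gaussian-preserving diffeomorphisms. Here, given a control context or a baseline sample, it is exactly $O(q)$ (Theorem 2).
3. **A sharp design rule and a consistent estimator.** The expert shifts must affinely span the latent space, and this suffices (Corollary 1). A pooled distributional loss is then consistent (Corollary 4).

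| Result | Observations | Vector field | Latent coordinates |
|---|---|---|---|
| CADENCE [1] | an interval of times | parametric, injectivity assumed | up to Gaussian-preserving maps |
| Finitely many densities [3] | densities and time derivatives at each time of interest | nonparametric | known |
| Gaussian shape change [4] | densities and time derivatives at $q$ or more times | autonomous, polynomial | known |
| **This paper** | **one time, many contexts, one control** | **time-dependent, analytic, decaying** | **recovered up to $O(q)$** |

*Table 1: Guarantees for non-gradient dynamics. The structural assumptions differ between rows.*

## 2 Problem Formulation

**Latent dynamical model.** Fix $q\ge2$ and scale the observation time to $1$. A unit with context $c\in\mathcal C$ follows

$$\dot z_t=u(z_t,t)+\beta(c),\qquad z_0\sim\rho_0,\qquad x_t=G(z_t),\qquad 0\le t\le1. \tag{1}$$

This is the FiLM field $\gamma\odot h+\beta$ of [1] on an *arm*, meaning a set of contexts with a common gain $\gamma$. The backbone $u=\gamma\odot h$ does not take $c$ as an input, since unrestricted dependence on $c$ would absorb the shift. The decoder $G:\mathbb R^q\to\mathbb R^p$ is a $C^1$ embedding with closed image. The router $\beta:\mathcal C\to\mathbb R^q$ is an arbitrary function.

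Write $\Phi^b_{t,s}$ for the flow of $u+b$ and $\rho^b_t$ for the density of $(\Phi^b_{t,0})_\#\rho_0$. A model is a tuple $\mathcal M=(G,\rho_0,u,\beta)$. The data are the laws

$$P_c=G_\#\rho_1^{\beta(c)},\qquad c\in\mathcal C .$$

The target is the *history* $t\mapsto G\big(\Phi^{\beta(c)}_{t,1}(G^{-1}x)\big)$ of a unit observed at $x$.

One ambiguity is immediate. For $R\in O(q)$ and $v\in\mathbb R^q$, the Galilean substitution $z_t\mapsto Rz_t+tv$ produces the model

$$(R,v)\cdot\mathcal M=\Big(G\big(R^\top(z-v)\big),\ \ \rho_0(R^\top z),\ \ R\,u\big(R^\top(z-tv),t\big),\ \ R\beta+v\Big),$$

which has the same laws $P_c$. With too few shifts the ambiguity is much larger.

Let $\langle z\rangle=(1+|z|^2)^{1/2}$. We call a function on $\mathbb R^q\times[0,1]$

- *localized* if it is smooth and it and all its derivatives are $O(\langle z\rangle^{-N})$ for every $N$, uniformly in $t$;
- *analytic* if it extends continuously to $U\times[0,1]$, holomorphically in $z$, for some open neighborhood $U\subset\mathbb C^q$ of $\mathbb R^q$.

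Analyticity in time is never required.

**Proposition 1 (Non-identifiability with flat shifts).** *Let $\rho_0=\mathcal N(0,I)$ and let $\Pi\subset\mathbb R^q$ be an affine hyperplane. There is an infinite-dimensional family of localized analytic backbones, with pairwise different marginal paths, such that $\rho^b_1=\mathcal N(b,I)$ for every $b\in\Pi$.*

All proofs are in Appendix A.

## 3 Structural Assumptions

**Assumption 1 (Localized Backbone Assumption, LBA).** *The field $u$ is localized.*

Some condition at infinity is needed, because a drift $u=a(t)$ with $\int_0^1a=0$ leaves no trace at time $1$. LBA does not bound the size of $u$ or of the region where it acts.

**Assumption 2 (Gaussian Baseline Assumption, GBA).** *All contexts share the baseline density $\rho_0=\varphi e^{\psi}$, where $\varphi$ is the standard Gaussian density and $\psi$ is an unknown Schwartz function.*

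GBA is the counterpart of the Gaussian latent space of [1], imposed on the tails of the baseline. A shared baseline arises when contexts are assigned at random.

The last assumption excludes Proposition 1. Call $B\subset\mathbb R^q$ *thick* if no nonzero real-analytic function on $\mathbb R^q$ vanishes on $B$. Any set whose closure has positive measure is thick.

**Assumption 3 (Shift Richness Assumption, SRA).** *Either (a) $u$ and $\psi$ are analytic and $\beta(\mathcal C)$ is thick, or (b) $\beta(\mathcal C)=\mathbb R^q$.*

Galilean transformations preserve all three assumptions.

## 4 Architecture and Training Objective

**Router.** An SMoE router with an affine FiLM head gives

$$\beta(c)=\sum_{k=1}^K\alpha_k(c)\,b_k,\qquad\alpha(c)\in\Delta^{K-1}, \tag{2}$$

where $b_k$ is the shift of expert $k$.

**Backbone.** Gaussian radial basis networks are localized and analytic. So are tanh networks of any depth in $(z,t)$ multiplied by a Gaussian envelope in $z$.

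**Pooled objective.** Suppose the decoder, baseline and shifts are known. Let $Q_u$ be the joint law of $(b,z_1)$ when $b\sim\pi$, and let $\hat Q_N$ be the empirical law of $N$ independent units. Over a class $\mathcal K$ of backbones, take

$$\hat u_N\in\arg\min_{\tilde u\in\mathcal K}\ \mathrm{MMD}(Q_{\tilde u},\hat Q_N), \tag{3}$$

where MMD is the maximum mean discrepancy for a Gaussian kernel on $\mathbb R^{2q}$.

## 5 Theoretical Analysis

We first resolve the temporal ambiguity in known coordinates, and then remove the knowledge of coordinates and shifts. Tildes denote a competing model.

**Theorem 1 (Backbone identifiability).** *Let $(u,\psi)$ and $(\tilde u,\tilde\psi)$ satisfy LBA and GBA. If $\rho_1^b=\tilde\rho_1^b$ for all $b\in\mathbb R^q$, then $u=\tilde u$ on $\mathbb R^q\times[0,1]$ and $\psi=\tilde\psi$. If both pairs are analytic, equality for $b$ in a thick set suffices.*

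*Mechanism.* Analytic continuation gives access to large shifts $b=\lambda\theta$ with $|\theta|=1$. A fast unit crosses the active region almost instantly, and its final position records when. For $0<t<1$,

$$\lim_{\lambda\to\infty}\log\frac{\rho_1^{\lambda\theta}\big(y+\lambda(1-t)\theta\big)}{\varphi(y-\lambda t\theta)}=-t\int_{\mathbb R}\theta\cdot u(y+s\theta,t)\,ds. \tag{4}$$

The right side determines the curl of $u(\cdot,t)$. Thus rotation, which snapshots usually hide, is recovered first. Gradients are invisible in (4). At order $1/\lambda$, the potential of $\tilde u-u$ is found to obey a nonlocal parabolic equation that is singular at $t=0$. We prove that its only localized solution is zero.

**Theorem 2 (Identifiability of the full model).** *Let $\mathcal M$ satisfy Assumptions 1–3. Let $\tilde{\mathcal M}$ satisfy LBA and GBA, with any latent dimension and any router, and with $\tilde u,\tilde\psi$ analytic in case (a) of SRA. Then $P_c=\tilde P_c$ for all $c$ if and only if $\tilde{\mathcal M}=(R,v)\cdot\mathcal M$ for some $R\in O(q)$ and $v\in\mathbb R^q$.*

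*If, in addition, the models share a control context with zero shift, or agree on the law of $x_0$, then $v=0$. They then assign the same history to every unit.*

*Consequences.* The first is a design rule for the router.

**Corollary 1 (Number of experts).** *In (2), let the weights $\alpha(c)$ fill a nonempty relatively open subset of the simplex, and let the baseline law be observed. Histories are identifiable for every model in the analytic LBA–GBA class with this router if and only if $b_1,\dots,b_K$ affinely span $\mathbb R^q$. The least possible number of experts is therefore $q+1$.*

A second gain removes the remaining rotation.

**Corollary 2 (Latent axes).** *Consider two arms that share $G$, $\rho_0$ and $h$, with gains $\gamma^0,\gamma^1$ having nonzero entries. Suppose the components of $h$ are linearly independent and the ratios $\gamma^1_i/\gamma^0_i$ are distinct. Let a competitor of the same FiLM form, with nonzero gains, have the same baseline and final laws. If the hypotheses of Theorem 2 hold on each arm, then $R$ is a signed permutation.*

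For a finite network, finitely many contexts suffice. Flow observability, pooled over contexts, then holds at a single time.

**Corollary 3 (Finitely many contexts).** *Fix $\rho_0=\varphi$. Let $u_w$, for $w$ in an open subset of $\mathbb R^m$, be localized backbones that are analytic jointly in $(z,w)$. For almost every $(b_1,\dots,b_{2m+1})$, any two members of the family with the same final laws at these shifts are the same field.*

**Corollary 4 (Consistency).** *Let $\psi$ be analytic and let $\pi$ have thick support. Let $\mathcal K$ be a set of localized analytic backbones that is compact in the uniform norm and contains the true $u$. Then the estimator (3) satisfies $\|\hat u_N-u\|_\infty\to0$ almost surely, and all latent histories converge uniformly.*

An infinite-dimensional example of $\mathcal K$ is the set of fields holomorphic on $|\mathrm{Im}\,z|<1$ with $|\partial_t^ku|\le C_ke^{-|\mathrm{Re}\,z|}$ for all $k$, for fixed constants $C_k>0$.

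## 6 Related Work

**Dynamics from population snapshots.** Weinreb et al. [5] emphasized that snapshots can hide rotation. Later guarantees use observations through time together with gradient [6] or linear [7] structure. Nguyen and Malysheva [4] show that one marginal path cannot reveal the circulation of a time-dependent field, and they recover circulation under autonomy. Botvinick-Greenhouse and Yang [3] show that $2q+2$ generic densities on a compact manifold determine a diffeomorphism from their pushforwards, or a field from their time derivatives. For endpoint data this gives the endpoint map, but not the path leading to it. Theorem 1 recovers the path, with one unknown initial density and no time derivatives.

**Contexts and latent identifiability.** Zweig et al. [8] study known additive shifts of the drift, for autonomous diffusions observed at stationarity. Wang et al. [9] identify latent diffusions from their path laws. Our recovery of the shifts adapts the likelihood-ratio argument of Khemakhem et al. [10], which in our model is valid only at spatial infinity.

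**Inverse scattering.** The closest mathematical antecedent is the Manakov–Santini scattering transform for vector fields [11]. Grinevich, Santini and Wu [12] made it rigorous for $\dot z=b+u(z,t)$ with $q=1$, under a small-norm condition. Their data pair incoming with outgoing positions. When $q=1$, known initial and final marginals determine that pairing by monotonicity. When $q\ge2$ they do not, which is the difficulty treated here.

We borrow two techniques. Obtaining ray transforms from fast particles follows Novikov [13]. Comparing two systems through an exact integral identity follows Stefanov and Uhlmann [14]. The facts we use about unweighted ray transforms are classical [15, 16].

## 7 Discussion and Limitations

Under a shared backbone and baseline, a full-dimensional family of FiLM shifts contains the whole history of the system. Enrollment at different times is not needed for identifiability.

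**Limitations.** The proof uses Gaussian tails and, for bounded shifts, analytic continuation. It gives no convergence rate, and we expect estimation to be poorly conditioned when the shifts vary little. Both models must have constant gain on the arm being compared. The dynamics are deterministic, and prediction beyond $t=1$ needs a further assumption such as autonomy. We report no experiments.

**Future directions.** We do not know whether a bounded open set of shifts suffices without analyticity, or what holds for bounded backbones that do not decay.

## Appendix A. Proofs of Theoretical Results

Throughout, $\theta$ is a unit vector, and $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and inner product of $L^2(\mathbb R^q)$. Constants $C$ may depend on the models but not on $\lambda$, $\theta$ or $t$.

### A.1 Proof of Proposition 1 (Non-identifiability with flat shifts)

By a Galilean transformation we may take $\Pi=\{b_q=0\}$. Write $z=(x,s)\in\mathbb R^{q-1}\times\mathbb R$ and define the commuting operators

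$$\delta=\partial_s-s,\qquad L=\Delta_x-x\cdot\nabla_x .$$

Let $\eta$ be any polynomial multiple of $e^{-|z|^2}$ with $|\delta\eta|\le1$. Put

$$m=1+t(1-t)\,\delta\eta,\qquad j=\big(-(1-t)\nabla_x\delta\eta,\ \ (1-t)L\eta-(1-2t)\eta\big),\qquad u=j/m .$$

Since $m\ge3/4$, the field $u$ is localized and analytic. For $\rho=\varphi(z-tb)\,m$,

$$\partial_t\rho+\operatorname{div}\big(\rho(u+b)\big)=\varphi(z-tb)\Big[\big(\partial_tm+\operatorname{div}j-z\cdot j\big)+b\cdot(\nabla m+tj)\Big].$$

The first term in the bracket equals

$$(1-2t)\delta\eta-(1-t)L\delta\eta+\delta\big[(1-t)L\eta-(1-2t)\eta\big]=0 .$$

The second vanishes when $b_q=0$. As $m=1$ at $t=0$, we get $\rho^b_t=\varphi(z-tb)\,m$ for $b\in\Pi$. As $m=1$ at $t=1$, the final law is $\mathcal N(b,I)$.

Finally, $\delta$ is injective on Schwartz functions, because its kernel consists of the functions $a(x)e^{s^2/2}$. Distinct $\eta$ therefore give distinct marginals for $0<t<1$. ∎

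### A.2 Large-Shift Asymptotics

Let $u$ be localized and set $\lambda_0=1+2\|u\|_\infty$. We say that $F_\lambda\to F$ *continuously* if $F_\lambda(z_\lambda,t_\lambda)\to F(z,t)$ whenever $\lambda\to\infty$ and $(z_\lambda,t_\lambda)\to(z,t)\in\mathbb R^q\times(0,1)$.

**Lemma 1 (Fast passage).** *Let $Z_\lambda$ be a trajectory of $u+\lambda\theta$, with $\lambda\ge\lambda_0$.*

*(i) For all $\tau,\tau'\in[0,1]$,*

$$\int_0^1\langle Z_\lambda(\sigma)\rangle^{-2}d\sigma\le\frac{2\pi}\lambda,\qquad |Z_\lambda(\tau)-Z_\lambda(\tau')-\lambda(\tau-\tau')\theta|\le \frac C\lambda .$$

*(ii) Suppose $t_\lambda\to t\in(0,1)$ and $Z_\lambda(t_\lambda)\to y$. Let $F_\lambda$ be continuous functions with $|F_\lambda|\le C\langle z\rangle^{-2}$ and $F_\lambda\to F$ continuously. Then*

$$\lambda\int_0^1F_\lambda(Z_\lambda(\tau),\tau)\,d\tau\to\int_{\mathbb R}F(y+s\theta,t)\,ds .$$

*The same holds with $\int_0^{t_\lambda}$ on the left and $\int_{-\infty}^0$ on the right.*

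*Proof.* The coordinate $\theta\cdot Z_\lambda$ increases at speed at least $\lambda/2$, which gives the first bound. The second follows from the first because $|u|\le C\langle z\rangle^{-2}$. For (ii), substitute $\tau=t_\lambda+s/\lambda$. By (i), $Z_\lambda(\tau)=y+s\theta+o(1)$ uniformly in $s$. Dominated convergence applies, with a multiple of $(1+s^2)^{-1}$ as majorant. ∎

Define

$$\ell^b(z,t)=\log\frac{\rho^b_t(z)}{\varphi(z-tb)},\qquad W_\theta(z,t)=\int_{-\infty}^0\nabla(\theta\cdot u)(z+s\theta,t)\,ds .$$

Let $Z(\tau)=\Phi^b_{\tau,t}(z)$. Along $Z$, the derivative of $\log\rho^b_\tau$ is $-\operatorname{div}u$, and that of $\log\varphi(Z-\tau b)$ is $-(Z-\tau b)\cdot u$. With the localized function $\kappa=z\cdot u-\operatorname{div}u$, this gives

$$\ell^b(z,t)=\psi(Z(0))+\int_0^t\big[\kappa-\tau\,b\cdot u\big](Z(\tau),\tau)\,d\tau. \tag{A.1}$$

**Lemma 2 (Log-density).** *Under LBA and GBA:*

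*(i) For fixed $b$, $\ell^b(z,1)\to0$ as $|z|\to\infty$.*

*(ii) $|\ell^{\lambda\theta}|+|\nabla\ell^{\lambda\theta}|\le C$ on $\mathbb R^q\times[0,1]$ for all $\lambda\ge\lambda_0$.*

*(iii) $\nabla\ell^{\lambda\theta}\to-tW_\theta$ continuously.*

*(iv) If $u$ and $\psi$ are analytic, then $b\mapsto\rho_1^b(z)$ is real-analytic on $\mathbb R^q$ for each $z$.*

*Proof.* For (i), the trajectory stays within distance $|b|+\|u\|_\infty$ of $z$, so both terms of (A.1) tend to zero.

The bound on $\ell^{\lambda\theta}$ follows from (A.1) and Lemma 1(i). Let $J(\tau)=\partial Z(\tau)/\partial z$. Grönwall's inequality and Lemma 1(i) give

$$|J(\tau)-I|\le\exp\Big(\int_0^1|Du(Z(\sigma),\sigma)|\,d\sigma\Big)-1\le C/\lambda .$$

Differentiating (A.1) and using Lemma 1(i) again, we obtain, uniformly in $(z,t)$,

$$\nabla\ell^{\lambda\theta}(z,t)=\nabla\psi(Z(0))-\lambda\int_0^t\tau\,\nabla(\theta\cdot u)(Z(\tau),\tau)\,d\tau+O(1/\lambda).$$

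This is bounded, which proves (ii). If $(z_\lambda,t_\lambda)\to(z,t)$ with $0<t<1$, then $|Z(0)|\to\infty$, and Lemma 1(ii) proves (iii).

For (iv), solutions of an ODE that is continuous in time and holomorphic in state and parameter depend holomorphically on the parameter, by Picard iteration. Each real trajectory is a compact subset of $U$. Hence (A.1) is holomorphic in $b$ near every real point. ∎

Formula (4) follows from (A.1) and Lemma 1(ii) with $F_\lambda=\kappa/\lambda-\tau\,\theta\cdot u$. Indeed, the trajectory ending at $y+\lambda(1-t)\theta$ is at $y+O(1/\lambda)$ at time $t$.

### A.3 A Weighted Ray Estimate

Write $X_\theta F(y)=\int_{\mathbb R}F(y+s\theta)\,ds$. For Schwartz $F$, the Fourier transform of $X_\theta F$ on $\theta^\perp$ is a constant multiple of $\hat F|_{\theta^\perp}$. This is the Fourier slice theorem. For $q\ge2$, Plancherel's theorem and integration over $\theta$ give

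$$\|XF\|_{\rm lines}^2:=\int_{S^{q-1}}\int_{\theta^\perp}|X_\theta F(y)|^2\,dy\,d\theta=c_q\int_{\mathbb R^q}\frac{|\hat F(\xi)|^2}{|\xi|}\,d\xi,\qquad c_q>0. \tag{A.2}$$

In particular, $X$ is injective.

The weight $W_\theta$ does not decay in the outgoing direction. The next lemma handles this with finitely many half-space cutoffs.

**Lemma 3.** *Fix $t\in[0,1]$. Let $E,f$ be real Schwartz functions with $X_\theta E=t\,X_\theta\big(W_\theta(\cdot,t)\cdot\nabla f\big)$ for every $\theta$. Then*

$$|(E,f)|\le\|\nabla f\|^2+C\|f\|^2,$$

*where $C$ depends only on $u$.*

*Proof.* Write $z=y+s\theta$ with $y\perp\theta$, and let $V_\theta(y)=X_\theta\nabla(\theta\cdot u)(y)$. Since $|Du|\le C(\langle y\rangle^2+s^2)^{-1}$,

$$|W_\theta(z)|+|V_\theta(y)|\le\frac C{\langle y\rangle},\qquad\big|W_\theta(z)-\mathbf 1_{s>0}V_\theta(y)\big|\le\frac C{\langle z\rangle}. \tag{A.3}$$

Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. For each of the $2q$ signed coordinate vectors $e$, put $\chi_e(z)=\chi(z\cdot e)$. Given $\theta$, choose $e$ with $\theta\cdot e\ge q^{-1/2}$.

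Where $|s|>\sqrt q\,(|y|+1)$, we have $\chi_e=\mathbf 1_{s>0}$ and $\nabla\chi_e=0$. Elsewhere, $\langle z\rangle\le C\langle y\rangle$. By (A.3), both

$$r=W_\theta-\chi_eV_\theta\qquad\text{and}\qquad r_0=V_\theta\cdot\nabla\chi_e$$

are therefore bounded by $C/\langle z\rangle$ everywhere. Now decompose

$$W_\theta\cdot\nabla f=V_\theta\cdot\nabla(\chi_ef)+r\cdot\nabla f-r_0f .$$

The vector $V_\theta$ is bounded and constant along each line. Applying Cauchy–Schwarz in $s$ to the last two terms gives

$$|X_\theta E(y)|^2\le C\sum_{e}|X_\theta\nabla(\chi_ef)(y)|^2+C\int_{\mathbb R}\big(|\nabla f|^2+f^2\big)(y+s\theta)\,ds .$$

The sum runs over all $2q$ cutoffs, so the functions $\chi_ef$ in it do not depend on $\theta$. Integrating over all lines and using (A.2),

$$\|XE\|_{\rm lines}^2\le C\sum_e\int|\xi|\,|\widehat{\chi_ef}|^2\,d\xi+C\|f\|_{H^1}^2\le C\|f\|_{H^1}^2 .$$

Using (A.2) once more,

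$$|(E,f)|\le\Big(\int\frac{|\hat E|^2}{|\xi|}\Big)^{1/2}\Big(\int|\xi|\,|\hat f|^2\Big)^{1/2}\le C\|f\|_{H^1}^{3/2}\|f\|^{1/2}.$$

Young's inequality completes the proof. ∎

### A.4 Proof of Theorem 1 (Backbone identifiability)

In the analytic case, Lemma 2(iv) extends equality from a thick set to all $b$. So assume $\rho^b_1=\tilde\rho^b_1$ for every $b$, and put $g=\tilde u-u$.

**Step 1 (Exact comparison).** Let $\tilde Z$ be a trajectory of $\tilde u+b$. The two continuity equations give

$$\frac d{d\tau}\big(\log\rho^b_\tau-\log\tilde\rho^b_\tau\big)(\tilde Z(\tau))=\big[\operatorname{div}g+g\cdot\nabla\log\rho^b_\tau\big](\tilde Z(\tau),\tau).$$

We have $\nabla\log\rho^b_\tau=\tau b-z+\nabla\ell^b$. Since the densities agree at time $1$, integration yields

$$(\tilde\psi-\psi)(\tilde Z(0))=\int_0^1\big[\tau\,b\cdot g+\operatorname{div}g-z\cdot g+g\cdot\nabla\ell^b\big](\tilde Z(\tau),\tau)\,d\tau. \tag{A.4}$$

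Fix $y$, $\theta$ and $t\in(0,1)$. Take $b=\lambda\theta$ and the trajectory with $\tilde Z(t)=y$. Both $|\tilde Z(0)|$ and $|\tilde Z(1)|$ grow linearly in $\lambda$. Hence any Schwartz function evaluated at either endpoint is $o(1/\lambda)$.

**Step 2 (The difference is a gradient).** Let $\lambda\to\infty$ in (A.4). Lemma 1, applied to $\tilde u$, and Lemma 2(ii) give

$$t\,X_\theta\big(\theta\cdot g(\cdot,t)\big)(y)=0 .$$

By the Fourier slice theorem, $\theta\cdot\hat g(\xi,t)=0$ whenever $\theta\perp\xi$. Thus $\hat g(\xi,t)$ is parallel to $\xi$, and $g(\cdot,t)$ is curl-free. By continuity this also holds at $t=0$ and $t=1$. Therefore $g=\nabla f$, where

$$f(z,t)=\int_{-\infty}^0g_1(z+se_1,t)\,ds .$$

The potential $f$ is localized. Indeed, $f(-re_1,t)$ decays rapidly as $r\to\infty$. Because $q\ge2$, the oscillation of $f$ on the sphere $|z|=r$ is at most $\pi r\sup_{|z|=r}|g|$, which also decays rapidly. The same argument applies to each $\partial_t^kf$, and all other derivatives of $f$ are derivatives of $g$.

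**Step 3 (The next order).** Along $\tilde Z$,

$$\tau\,b\cdot\nabla f=\frac d{d\tau}\big[\tau f(\tilde Z(\tau),\tau)\big]-\partial_\tau(\tau f)-\tau\,\tilde u\cdot\nabla f .$$

Define the localized function

$$E=\Delta f-z\cdot\nabla f-\partial_t(tf)-t\,\tilde u\cdot\nabla f .$$

Then (A.4) becomes

$$\int_0^1\big[E+\nabla f\cdot\nabla\ell^{\lambda\theta}\big](\tilde Z(\tau),\tau)\,d\tau=(\tilde\psi-\psi)(\tilde Z(0))-f(\tilde Z(1),1)=o(1/\lambda).$$

Multiply by $\lambda$ and apply Lemma 1(ii) together with Lemma 2(ii) and (iii). We obtain

$$X_\theta E(\cdot,t)=t\,X_\theta\big(W_\theta\cdot\nabla f\big)(\cdot,t)\qquad\text{for all }\theta\text{ and }0<t<1. \tag{A.5}$$

**Step 4 (The potential vanishes to infinite order at $t=0$).** Suppose not. Let $k\ge0$ be least such that $f_k=\partial_t^kf(\cdot,0)/k!$ is not identically zero. As $t\downarrow0$, Taylor's formula gives

$$t^{-k}f\to f_k,\qquad t^{-k}\partial_t(tf)\to(k+1)f_k$$

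in the Schwartz topology. Divide (A.5) by $t^k$ and let $t\downarrow0$. The right side tends to zero because $W_\theta$ is bounded. Injectivity of $X$ then gives

$$\Delta f_k-z\cdot\nabla f_k=(k+1)f_k .$$

This equation rules out a positive maximum and a negative minimum. Since $f_k$ vanishes at infinity, $f_k=0$, a contradiction. Hence $\|f(\cdot,t)\|=O(t^N)$ for every $N$.

**Step 5 (Energy estimate).** Integration by parts gives

$$(E,f)=-\|\nabla f\|^2+\Big(\frac q2-1\Big)\|f\|^2-\frac t2\frac d{dt}\|f\|^2+\frac t2\int(\operatorname{div}\tilde u)f^2\,dz .$$

By (A.5) and Lemma 3, $-(E,f)\le\|\nabla f\|^2+C\|f\|^2$. The gradient terms cancel, leaving

$$t\,\frac d{dt}\|f\|^2\le C\|f\|^2,\qquad0<t<1 .$$

Thus $t^{-C}\|f(\cdot,t)\|^2$ is nonnegative and nonincreasing. By Step 4 it tends to zero as $t\downarrow0$. Hence $f=0$ and $u=\tilde u$. Pulling the common final density back along the common flow gives $\psi=\tilde\psi$. ∎

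### A.5 Proof of Theorem 2 (Identifiability of the full model)

The "if" direction was noted in Section 2. Suppose $P_c=\tilde P_c$ for all $c$.

**Step 1 (Change of coordinates).** Latent densities are positive, so the images of $G$ and $\tilde G$ both equal the support of $P_c$. Thus $H=\tilde G^{-1}\circ G$ is a $C^1$ diffeomorphism, and the latent dimensions agree. For every $z$ and $c$,

$$\rho_1^{\beta(c)}(z)=\tilde\rho_1^{\tilde\beta(c)}(H(z))\,|\det DH(z)|. \tag{A.6}$$

**Step 2 (The tails determine the shifts).** Fix a context $c_0$ and set

$$d_c=\beta(c)-\beta(c_0),\quad\tilde d_c=\tilde\beta(c)-\tilde\beta(c_0),\quad\zeta=z-\beta(c_0),\quad\tilde\zeta=H(z)-\tilde\beta(c_0).$$

Since $H$ is a homeomorphism of $\mathbb R^q$, we have $|\zeta|\to\infty$ exactly when $|\tilde\zeta|\to\infty$. Divide (A.6) by its value at $c_0$ and take logarithms. For each fixed $c$, Lemma 2(i) gives

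$$d_c\cdot\zeta-\tfrac12|d_c|^2=\tilde d_c\cdot\tilde\zeta-\tfrac12|\tilde d_c|^2+o(1)\qquad(|\tilde\zeta|\to\infty). \tag{A.7}$$

By thickness, some $q$ of the vectors $d_c$ form a basis. Solving these $q$ relations gives $\zeta=A\tilde\zeta+a+o(1)$ for a constant matrix $A$ and vector $a$. Substitute this into (A.7). An affine function tending to zero at infinity vanishes identically, so for all $c$,

$$\tilde d_c=A^\top d_c,\qquad 2a\cdot d_c+|A^\top d_c|^2-|d_c|^2=0 .$$

The last expression is a polynomial in $d_c$ that vanishes on a thick set. Therefore $a=0$ and $AA^\top=I$. Hence $\tilde\beta=R\beta+v$, with $R=A^\top$ and $v=\tilde\beta(c_0)-R\beta(c_0)$.

Replace $\tilde{\mathcal M}$ by its inverse Galilean transform $(R^\top,-R^\top v)\cdot\tilde{\mathcal M}$ and redefine $H$ accordingly. Then (A.6) still holds, now with $\tilde\beta=\beta$.

**Step 3 (Large shifts determine the decoder).** For each fixed $z$, the identity

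$$\rho^b_1(z)=\tilde\rho^b_1(H(z))\,|\det DH(z)|$$

holds for all $b\in\mathbb R^q$. This is immediate in case (b) of SRA and follows from Lemma 2(iv) in case (a). Taking logarithms at $b=\lambda\theta$ gives

$$\lambda\,\theta\cdot(z-H(z))=\tfrac12\big(|z|^2-|H(z)|^2\big)+\tilde\ell^{\lambda\theta}(H(z),1)-\ell^{\lambda\theta}(z,1)+\log|\det DH(z)| .$$

By Lemma 2(ii), the right side is bounded as $\lambda\to\infty$. Since $\theta$ is arbitrary, $H(z)=z$.

**Step 4 (Dynamics and residual symmetry).** We now have $\tilde G=G$ and $\tilde\rho_1^b=\rho_1^b$ for all $b$. Theorem 1 gives $\tilde u=u$ and $\tilde\psi=\psi$. The original competitor was therefore $(R,v)\cdot\mathcal M$.

A shared control context forces $v=0$, because $\tilde\beta=R\beta+v$. Equality of the laws of $x_0$ means that $z_0$ and $z_0-R^\top v$ have the same law, which also forces $v=0$. When $v=0$, we have $\tilde G(Rz_t)=G(z_t)$ for all $t$, so the histories agree. ∎

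### A.6 Proofs of the Corollaries

**Corollary 1.** If the $b_k$ affinely span $\mathbb R^q$, then $\beta(\mathcal C)$ has nonempty interior and Theorem 2 applies. Otherwise $\beta(\mathcal C)$ lies in a hyperplane, and Proposition 1 gives models with the same data and different histories. ∎

**Corollary 2.** Theorem 2 gives the same matrix $R=\tilde G^{-1}\circ G$ on both arms. Let $D=\operatorname{diag}(\gamma^1/\gamma^0)$, define $\tilde D$ likewise, and put $u^0=\gamma^0\odot h$. The two arms together give $RDu^0=\tilde DRu^0$ pointwise. The values of $u^0$ span $\mathbb R^q$, so $DR^\top=R^\top\tilde D$. The columns of $R^\top$ are thus unit eigenvectors of a diagonal matrix with distinct entries. Hence they are signed coordinate vectors. ∎

**Corollary 3.** We use Sontag's theorem [17]. Let $S(w,\omega)$ be real-analytic, with $w$ in an $m$-dimensional analytic manifold and $\omega$ in a connected analytic manifold. Then almost every tuple $(\omega_1,\dots,\omega_{2m+1})$ has the following property: for all $w,w'$, equality $S(w,\omega_i)=S(w',\omega_i)$ for every $i$ implies $S(w,\cdot)=S(w',\cdot)$.

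Take $\omega=(b,z)\in\mathbb R^{2q}$ and let $S(w,\omega)$ be $\rho^b_1(z)$ for the backbone $u_w$. This function is jointly analytic by the proof of Lemma 2(iv). By Fubini's theorem, almost every $(b_i)$ can be completed by points $(z_i)$ to a tuple with the stated property. Equal final laws at these shifts then imply equal final laws at all shifts, and Theorem 1 applies. ∎

**Corollary 4.** By Grönwall's inequality, the flows of $\tilde u+b$ and $u+b$ differ by at most $e^{\|Du\|_\infty}\|\tilde u-u\|_\infty$. The same bound holds for any pair in $\mathcal K$, so $\tilde u\mapsto Q_{\tilde u}$ is continuous in MMD.

If $Q_{\tilde u}=Q_u$, the final laws agree for $\pi$-almost every $b$. By continuity in $b$ they agree on the support of $\pi$, so $\tilde u=u$ by Theorem 1. The Gaussian kernel is characteristic and $\mathcal K$ is compact. Hence $\mathrm{MMD}(Q_{\tilde u},Q_u)$ is bounded away from zero on $\{\tilde u\in\mathcal K:\|\tilde u-u\|_\infty\ge\varepsilon\}$ for each $\varepsilon>0$. On the other hand,

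$$\mathrm{MMD}(Q_{\hat u_N},Q_u)\le2\,\mathrm{MMD}(\hat Q_N,Q_u)\to0\quad\text{almost surely},$$

by the strong law of large numbers in the kernel's Hilbert space. Thus $\hat u_N\to u$ uniformly, and the Grönwall bound gives uniform convergence of the histories. ∎
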